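# Limits of Fourier Curves for Multi-Agent Persistent Monitoring with Short-Range Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when persistent monitoring agents are restricted to the truncated Fourier series proposed by Pinto, Andersson, Hendrickx and Cassandras. We take $M$ identical scalar random-walk targets in the unit cube and $N<M$ agents with sensing radius $r$ and no speed limit, and write $m=\lceil M/N\rceil$. For any $K$ frequencies fixed in advance, however large, we prove that on most layouts the best Fourier trajectory exceeds the optimal cost by a factor of order at least $M^{-3}r^{-(m-1)/(8K+2m)}$. Conversely, when $m-1$ divides $K$, an explicit set of $K$ frequencies loses a factor $O(r^{-(m-1)/(4K)})$ on every layout with separated sensing regions. For the first $K$ harmonics and $M\ge2N$, the loss on each such layout grows at least like $r^{-M/(4NK+2M)}$ as $r\to0$. The main tool is a Turán–Nazarov inequality for curves, which bounds the volume of any simplex near whose vertices a curve with few frequencies can linger.

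## I. Introduction

In persistent monitoring, a few mobile agents keep track of many targets whose states drift at random. The aim is to find periodic trajectories with a small steady state estimation error. Pinto, Andersson, Hendrickx and Cassandras [1] do this by gradient descent over finitely many parameters. In two or more dimensions, they write each coordinate of each agent as a trigonometric polynomial in time with $K$ prescribed integer frequencies, on the grounds that few terms express a rich family of motions. The size of $K$ matters, because every parameter adds matrix differential equations to each gradient step [2]. We ask how far better optimization or better frequencies can take this method. The obstacle is that an agent with a short-range sensor should stop at its targets, and a nonconstant trigonometric polynomial can only slow down.

The question is related to approximating step functions on disjoint intervals, where the required degree is logarithmic in the accuracy [3], [4]. Here, however, the designer chooses the visiting times and may use very sparse frequencies. The closest tool is the Turán–Nazarov inequality [5]: a trigonometric polynomial $g$ of period one with $n+1$ exponential terms satisfies $\sup|g|\le(C/|E|)^n\sup_E|g|$ for measurable $E\subset[0,1]$. See [6], [7] for extensions and a recent proof. Applied to two targets, it limits the fraction of time spent at either one to $O(r^{1/(2K)})$, but it gains nothing from further targets.

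Within monitoring and data collection, Fourier series also serve as geometric paths with a separate speed law [8], [9], a different parameterization that we do not treat. Upper bounds on Fourier truncation errors in optimal control appear in [10]. We know of no earlier lower bound on the cost of the parameterization in [1].

Counting parameters suggests that an agent serving $m$ targets needs about $m$ terms, and the Turán–Nazarov inequality requires about $\log(1/r)$. Our main contribution is to show that these two requirements multiply. For random-walk targets at random positions and any frequencies fixed in advance, the loss is $(1/r)^{\Omega(m/(K+m))}$, up to a factor polynomial in $M$. For isolated targets and $K\ge m-1$, a construction matches the order of this exponent. When the first $K$ harmonics are used and $M\ge2N$, a lower bound holds for every isolated layout. Frequencies chosen after seeing a random layout are also covered, at the price of dividing the bound by the largest frequency. All lower bounds concern the global optimum over the coefficients and the period, so no initialization or descent scheme avoids them.

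Section II states the model, and Section III relates cost to sensing time. Section IV gives the construction and the lower bound for bounded frequencies. Section V treats arbitrary frequencies, and Section VI lists the remaining gaps. Two analytic lemmas are proved in the appendices.

## II. Problem Formulation

We use the steady state model of [1]. There are $M$ targets at points $x_i\in[0,1]^P$ and $N<M$ agents with positions $s_j\in\mathbb R^P$. Target $i$ has a state with dynamics $d\phi_i/dt=A_i\phi_i+w_i$, and agent $j$ measures $\gamma(s_j-x_i)H_i\phi_i+v_{i,j}$. The noises are independent and white, with intensities $Q_i$ and $R_i$, and
$$\gamma^2(\alpha)=\max\{0,\,1-\|\alpha\|/r\},\qquad 0<r<1.$$

The trajectories have a common period $T$. We use normalized time $q=t/T$ on the circle $\mathbb T=\mathbb R/\mathbb Z$. A dot denotes $d/dq$, and $|E|$ is the outer Lebesgue measure of $E$. Put $G_i=H_i^\top R_i^{-1}H_i$ and
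$$\eta_i(q)=\sum_{j=1}^N\gamma^2(s_j(q)-x_i),\qquad \rho_i=\int_0^1\eta_i\,dq .$$
The steady state Kalman–Bucy covariance is the nonnegative periodic solution [1, Prop. 2] of
$$\dot\Omega_i=T\left(A_i\Omega_i+\Omega_iA_i^\top+Q_i-\eta_i\Omega_iG_i\Omega_i\right).\tag{1}$$
Speed is unbounded, as in [1, Sec. V], and control effort has weight $\beta\ge0$:
$$J=\int_0^1\Big(\sum_{i=1}^M\operatorname{tr}\Omega_i+\frac{\beta}{T^2}\sum_{j=1}^N\|\dot s_j\|^2\Big)dq .$$

The following assumption is in force unless stated otherwise.

**Assumption 1.** The targets are scalar random walks, with $A_i=0$ and $Q_i=H_i=R_i=1$.

We set $J=\infty$ if some $\rho_i=0$. The targets are *isolated* if
$$d_{\min}=\min_{i\ne k}\|x_i-x_k\|-2r>0.$$

Let $\mathcal F$ be a set of $K\ge1$ positive integers with largest element $F$. Let $V_{\mathcal F}$ be the real span of $1$, $\cos 2\pi fq$ and $\sin2\pi fq$ for $f\in\mathcal F$. The Fourier trajectories of [1] are those whose coordinates all lie in $V_{\mathcal F}$. Write $J_{\mathcal F}$ for the infimum of $J$ over these trajectories and all $T>0$, and $J^*$ for the infimum over all periodic trajectories. We study the ratio
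$$\mathcal R_{\mathcal F}=J_{\mathcal F}/J^*\ge1 .$$

Throughout, $m=\lceil M/N\rceil$, so that $2\le m\le M$ and $mN\le2M$. The letters $c$ and $C$ denote positive constants that depend only on $P$ and $\beta$ and may change from line to line.

## III. Cost Bounds from Sensing Times

The mean error of a target is determined by its sensing time $\rho_i$, up to an additive term $T$. The lower bound below is a scalar case of the averaging bound of Le Ny, Feron and Dahleh [11].

**Lemma 1.** If $\rho_i>0$, then $\rho_i^{-1/2}\le\int_0^1\Omega_i\,dq\le\rho_i^{-1/2}+T$.

*Proof.* Equation (1) reads $\dot\Omega_i=T(1-\eta_i\Omega_i^2)$, so a nonnegative periodic solution cannot vanish. Dividing by $\Omega_i^2$ and integrating gives $\int_0^1\Omega_i^{-2}dq=\rho_i$. Jensen's inequality yields the lower bound. The same identity shows that $\min\Omega_i\le\rho_i^{-1/2}$, and $\dot\Omega_i\le T$ then gives the upper bound. ∎

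Assign to each agent a cyclic list of $m$ targets, so that every target is on some list. Our benchmark is the trajectory that stops at each listed target in turn.

**Lemma 2.** Let $0<w\le1$. If $\rho_i\ge w/(2m)$ for all $i$ and $\int_0^1\|\dot s_j\|^2dq\le8Pm^2/w$ for all $j$, then the period $T=\sqrt{m/w}$ gives
$$J\le(3+16\beta P)\,M\sqrt{m/w}.$$
For every layout, $J^*\le CM\sqrt m$. For isolated targets, $J^*\ge M\sqrt{m/2}$.

*Proof.* By Lemma 1, the estimation term is at most $(\sqrt2+1)M\sqrt{m/w}$. The effort term is at most $8\beta PNm\le16\beta PM$.

Let each agent dwell for time $1/(2m)$ at each listed target and move to the next at constant velocity in time $1/(2m)$. This meets the hypotheses with $w=1$.

For isolated targets we have $\sum_i\rho_i\le N$. Convexity then gives $\sum_i\rho_i^{-1/2}\ge M\sqrt{M/N}\ge M\sqrt{m/2}$. ∎

For isolated targets, $m$ stops per agent are therefore within a constant factor of optimal, whatever the value of $r$.

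*Remark.* Our lower bounds on $J_{\mathcal F}$ extend to any detectable targets for which $Q_i\succ0$ and $A_i$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. These include the targets simulated in [1]. Let $v$ be a corresponding unit eigenvector and $W=\Omega_i^{-1}$. Integrating the derivative of $v^*Wv$ over a period gives
$$\rho_i\,v^*G_iv=\int_0^1\big(2\operatorname{Re}\lambda\;v^*Wv+v^*WQ_iWv\big)dq\ge\lambda_{\min}(Q_i)\int_0^1(\operatorname{tr}\Omega_i)^{-2}dq .$$
Hence the lower bound of Lemma 1 holds for $\operatorname{tr}\Omega_i$ with the extra factor $(\lambda_{\min}(Q_i)/\|G_i\|)^{1/2}$.

## IV. Fourier Curves with Bounded Frequencies

### A. Construction of Curves That Nearly Stop

We use higher order interpolation of Hermite–Fejér type to make a curve very flat at each target. We then smooth the curve to control its effort.

**Proposition 1.** For an integer $n\ge1$, let
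$$\mathcal F_n=\{f:\ 1\le f<mn,\ m\nmid f\},$$
which has $K=(m-1)n$ elements. For every layout, $J_{\mathcal F_n}\le CM\sqrt m\,r^{-1/(4n)}$. If the targets are isolated, then
$$\mathcal R_{\mathcal F_n}\le C\,r^{-(m-1)/(4K)}.$$

*Proof.* Write $\sin^{-2n}(\pi u)=p(u)+h(u)$, where $p(u)=\sum_{k=1}^na_ku^{-2k}$ is the principal part at $0$. Since $\pi u/\sin\pi u=\prod_{k\ge1}(1-u^2/k^2)^{-1}$, all Laurent coefficients in $0<|u|<1$ are nonnegative. In particular, $p(1/2)$ and $h(1/2)$ lie in $[0,1]$.

We also have $\sum_{l\in\mathbb Z}p(u-l)=\sin^{-2n}(\pi u)$, because the difference is entire, periodic, and tends to $0$ as $|\operatorname{Im}u|\to\infty$. Thus the even entire function $\chi(u)=p(u)\sin^{2n}(\pi u)$ satisfies, on the real line,
$$\chi\ge0,\qquad\sum_{l\in\mathbb Z}\chi(u-l)=1.\tag{2}$$

On $[0,1/2]$, the function $1-\chi=h(u)\sin^{2n}(\pi u)$ is nondecreasing and at most $(\pi u)^{2n}$. On $[1/2,\infty)$, the function $p$ is decreasing and at most $(2u)^{-2}$. Since $\sin^{2n}(\pi u)$ has variation $1$ on each interval $[k/2,(k+1)/2]$,
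$$\int_{\mathbb R}|\chi'|\le2\Big(1+p(1/2)+\sum_{k\ge1}p(k/2)\Big)\le2\Big(2+\frac{\pi^2}6\Big)<8.\tag{3}$$

The function $\psi(q)=\sum_l\chi(mq-ml)$ is entire, has period one, and is $o(e^{2\pi mn|\operatorname{Im}q|})$ as $|\operatorname{Im}q|\to\infty$. It is therefore a trigonometric polynomial of degree less than $mn$. By (2), $\sum_{l=0}^{m-1}\psi(q-l/m)=1$, so its coefficients at nonzero multiples of $m$ vanish. Hence $\psi\in V_{\mathcal F_n}$.

Let $(y_l)_{l\in\mathbb Z}$ be the $m$-periodic sequence of positions on one agent's list. Define
$$\sigma(u)=\sum_ly_l\,\chi(u-l),\qquad w=\frac1\pi\Big(\frac r{2\sqrt P}\Big)^{1/(2n)},\qquad s(q)=\frac1w\int_{-w/2}^{w/2}\sigma(mq+u)\,du .$$
Since $\sigma(mq)=\sum_{l=0}^{m-1}y_l\psi(q-l/m)$, the coordinates of $s$ lie in $V_{\mathcal F_n}$.

By (2), $\sigma$ stays in the unit cube. For $|u-l|\le w$,
$$\|\sigma(u)-y_l\|\le\sqrt P\,(1-\chi(u-l))\le r/2.$$
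Hence $\|s(q)-y_l\|\le r/2$ whenever $|mq-l|\le w/2$, and every listed target has $\rho_i\ge w/(2m)$.

Finally, $\|\dot s\|\le m\sqrt P/w$, and (3) gives $\int_0^1\|\dot s\|\,dq\le8m\sqrt P$. Thus $\int_0^1\|\dot s\|^2dq\le8Pm^2/w$, and Lemma 2 completes the proof. ∎

### B. A Lower Bound for Every Isolated Layout

A curve of degree $F$ has a budget of $2F$ zeros with which to slow down. The next lemma shows that only the part of this budget placed in a given time interval helps there.

**Lemma 3.** Let $s$ be a nonconstant curve with coordinates in $V_{\mathcal F}$. There is a nonnegative measure $\mu$ on $\mathbb T$, of mass at most $2F$, with the following property. If $I$ is an open arc with $\|\dot s\|=b>0$ at both ends, $a\ge\mu(I)$ and $0<\kappa\le1$, then
$$|\{q\in I:\ \|\dot s(q)\|<b\kappa^a\}|\le\pi e\,|I|\,\kappa .$$

*Proof.* See Appendix A. ∎

**Proposition 2.** If $M\ge2N$ and the targets are isolated, then every $\mathcal F$ satisfies
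$$\mathcal R_{\mathcal F}\ge c\,\Big(\frac{d_{\min}}{M^2r}\Big)^{\alpha},\qquad\alpha=\frac{M}{4NF+2M}.$$

*Proof.* Put $\theta=4PMFr/d_{\min}$. With $y=NF/M$, we have $\theta\le4Py\,M^2r/d_{\min}$ and $y^\alpha=y^{1/(4y+2)}\le e^{1/4}$. It therefore suffices to prove $\mathcal R_{\mathcal F}\ge c\,\theta^{-\alpha}$, and we may assume $\theta\le1$.

Fix a Fourier trajectory of finite cost. Call an agent *slow* if $\|\dot s_j\|<d_{\min}$ at all times. A slow agent travels less than $d_{\min}$ per period, so it senses at most one target. Let $N_0$ be the number of slow agents and $\mathcal T$ the set of targets that none of them senses. Then
$$\#\mathcal T\ge M-N_0\ge M/2,\qquad (N-N_0)/\#\mathcal T\le N/M .$$

For each other agent, split $\{\|\dot s_j\|<d_{\min}\}$ into its component arcs. On each arc the agent senses at most one target. For $i\in\mathcal T$, collect the arcs, over all agents, on which $i$ is sensed. Let $\ell_i$ be their total length and $\mu_i$ their total mass under the respective measures from Lemma 3. The averages of $\ell_i$ and $\mu_i$ over $\mathcal T$ are at most $N/M$ and $2FN/M$.

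Set $\kappa_i=\theta^{1/(\mu_i+1)}$ and $v_i=d_{\min}\kappa_i^{\mu_i}$. By Lemma 3, the agents sense $i$ at speed below $v_i$ for total time at most $\pi e\ell_i\kappa_i$.

A nonconstant coordinate takes each value at most $2F$ times per period. Its variation while in an interval of length $2r$ is thus at most $4Fr$, so the total path length inside one sensing ball is at most $4NPFr$. Hence the agents sense $i$ at speed at least $v_i$ for total time at most $4NPFr/v_i=(N/M)\kappa_i$. Altogether,
$$\rho_i\le(\pi e\ell_i+N/M)\,\theta^{1/(\mu_i+1)} .$$

By the arithmetic–geometric mean inequality and the convexity of $1/(\mu+1)$, the geometric mean of the $\rho_i$ over $\mathcal T$ is at most $10(N/M)\theta^{2\alpha}$. Therefore
$$J\ge\sum_{i\in\mathcal T}\rho_i^{-1/2}\ge\frac M2\sqrt{\frac M{10N}}\;\theta^{-\alpha}.$$
Dividing by $J^*\le CM\sqrt m$ proves the claim. ∎

The planar simulations in [1] use $\mathcal F=\{1,\dots,K\}$, which contains $\mathcal F_n$ once $K\ge mn-1$. Suppose that $M\ge2N$, $d_{\min}\ge M^2\sqrt r$ and $r$ is small. Propositions 1 and 2 then show that a fixed, sufficiently large ratio requires, and is achieved by,
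$$K=\Theta\big(m\log(1/r)\big)$$
harmonics, with constants independent of $M$, $N$ and the layout.

## V. Fourier Curves with Arbitrary Frequencies

Proposition 2 says little when a few very high frequencies are used, since the curve then has many zeros to spend. We now prove bounds whose exponents depend on the number of frequencies instead.

### A. A Turán–Nazarov Inequality for Curves

Nazarov [5] removes the extreme frequency of a polynomial with a first order differential operator, and controls the effect by an estimate for logarithmic derivatives. We use an integrated form of that estimate; logarithmic averages also appear in [7]. Write $\mathrm i=\sqrt{-1}$ and $\log^+=\max\{\log,0\}$.

**Lemma 4.** Let $\lambda\ne0$ be an integer, and let $g\not\equiv0$ be a complex trigonometric polynomial with frequencies in $[-|\lambda|,|\lambda|]$. For every $\tau>0$,
$$\int_0^1\log^+\Big(\tau\Big|1-\frac{\dot g}{2\pi\mathrm i\lambda g}\Big|\Big)dq\le4\tau .$$

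*Proof.* See Appendix B. ∎

In a vector-valued polynomial, each complex frequency points in a single direction. It can be removed by acting on that direction alone, so its removal is paid for once, instead of once per coordinate.

**Proposition 3.** Let $s:\mathbb T\to\mathbb R^d$ have coordinates in $V_{\mathcal F}$, and let $y_0,\dots,y_d\in\mathbb R^d$ and $\varepsilon>0$. Suppose that, for each $i$, $\|s-y_i\|\le\varepsilon$ on a measurable set $E_i$ with $|E_i|\ge\rho>0$. Then
$$|\det(y_1-y_0,\dots,y_d-y_0)|\le(2\varepsilon)^d\Big(\frac{11(d+1)}{\rho}\Big)^{2K}.$$

*Proof.* For a trigonometric polynomial $z:\mathbb T\to\mathbb C^d$ and an invertible complex matrix $B$, define
$$\Psi(z,B)=\sum_{i=0}^d\frac1{|E_i|}\int_{E_i}\log^+\|B(z(q)-y_i)\|\,dq .$$
Start with $z=s$ and $B=I/\varepsilon$. Then $\Psi=0$, and the nonzero frequencies of $z$ lie in the set $\Lambda=\mathcal F\cup(-\mathcal F)$. Put $\tau=\rho/(4(d+1))$. We remove the elements of $\Lambda$ one at a time.

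Let $\lambda$ be a remaining element of largest absolute value, and let $c_\lambda\in\mathbb C^d$ be its coefficient in $z$. Multiplying $B$ on the left by a unitary matrix changes neither $\Psi$ nor $|\det B|$. We may thus assume that $Bc_\lambda$ is a multiple of the first basis vector $e_1$. Let $g$ be the first coordinate of $Bz$, and set
$$\tilde z=z-\frac{\dot g}{2\pi\mathrm i\lambda}\,B^{-1}e_1,\qquad\tilde B=\operatorname{diag}(\tau,1,\dots,1)\,B .$$
Then $\tilde z$ has no term of frequency $\lambda$ and no new frequency.

The first coordinate of $B(z-y_i)$ is $g_i=g-(By_i)_1$, and $\dot g_i=\dot g$. If $g_i\equiv0$, then $\tilde B(\tilde z-y_i)=B(z-y_i)$. Otherwise, $\tilde B(\tilde z-y_i)$ is obtained from $B(z-y_i)$, almost everywhere, by multiplying the first coordinate by
$$\varphi_i=\tau\Big(1-\frac{\dot g_i}{2\pi\mathrm i\lambda g_i}\Big).$$
The $i$-th integrand of $\Psi$ therefore grows by at most $\log^+|\varphi_i|$. By Lemma 4,
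$$\Psi(\tilde z,\tilde B)\le\Psi(z,B)+4\tau(d+1)/\rho=\Psi(z,B)+1 .$$

After $2K$ steps, $z$ is a constant vector, and
$$|\det B|=\tau^{2K}\varepsilon^{-d},\qquad\sum_{i=0}^d\log^+\|B(y_i-z)\|\le2K .$$
Hadamard's inequality for the matrix with the $d+1$ columns $(1,B(y_i-z))$ gives
$$|\det B|\,|\det(y_1-y_0,\dots,y_d-y_0)|\le2^{(d+1)/2}e^{2K}.$$
The claim follows because $2^{(d+1)/2}\le2^d$ and $4e<11$. ∎

For a fixed nondegenerate simplex, this gives $\rho=O(\varepsilon^{d/(2K)})$, where the scalar inequality gives $O(\varepsilon^{1/(2K)})$. The curves of Proposition 1 with $m=d+1$ show that the exponent is optimal whenever $d$ divides $K$.

### B. From Simplices to Points on a Line

Many targets in the plane do not span a simplex, so we build one from several layouts. Suppose that many different layouts can be served well. Some of them are then served at nearly the same times, and their curves can be stacked into one curve in a higher dimensional space.

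For $0<\rho\le1$, let $Y$ be the set of $y\in[0,1]^m$ for which there is $g_y\in V_{\mathcal F}$ such that each of the sets
$$E_i(y)=\{q:\ |g_y(q)-y_i|\le r\},\qquad i=1,\dots,m,$$
has measure at least $\rho$. Fix one such $g_y$ for each $y\in Y$.

To count visiting patterns, we use two published facts.

- If $f_0$ is fixed and $f$ ranges over a $v$-dimensional space of real functions, the sets $\{f_0+f\ge0\}$ form a class of Vapnik–Chervonenkis (VC) dimension at most $v$ [12].
- In a class of VC dimension at most $v$ on a probability space, a subfamily whose pairwise symmetric differences have probability greater than $\epsilon\in(0,1)$ has at most $e(v+1)(2e/\epsilon)^v$ members [13].

**Lemma 5.** The set $Y$ satisfies both
$$|Y|\le r^{m-1}\big(176\,m^3/\rho\big)^{4K+m}\tag{4}$$
and
$$|Y|\le r^{m-1}\big(55\,mF/\rho\big)^{2K+m}.\tag{5}$$

*Proof.* Put $d=m-1$. Call $Y'\subset Y$ *$\omega$-coherent* if $|E_i(y^1)\cap\dots\cap E_i(y^d)|\ge\omega$ for every $i$ and all $y^1,\dots,y^d\in Y'$. We first show that such a set satisfies
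$$|Y'|\le(4\sqrt m\,r)^d\,(11m/\omega)^{2K}.\tag{6}$$

For each $i$, the curve $(g_{y^1},\dots,g_{y^d})$ spends time at least $\omega$ within $\sqrt m\,r$ of the point $(y_i^1,\dots,y_i^d)$. Write $\Pi y=(y_i-y_m)_{i=1}^d$. Proposition 3, after transposing the matrix, gives
$$|\det(\Pi y^1,\dots,\Pi y^d)|\le\Delta:=(2\sqrt m\,r)^d(11m/\omega)^{2K}.$$
Choose $d$ vectors in the compact closure of $\Pi Y'$ that maximize the absolute determinant. If the maximum is zero, $\Pi Y'$ lies in a hyperplane. Otherwise, Cramer's rule writes every point of $\Pi Y'$ as a combination of these vectors with coefficients in $[-1,1]$. In both cases $|\Pi Y'|\le2^d\Delta$. The map $y\mapsto(\Pi y,y_m)$ preserves volume and $y_m\in[0,1]$, so (6) follows.

To prove (4), give $\{1,\dots,m\}\times\{-1,1\}\times\mathbb T$ the uniform probability measure, and let
$$S_y=\{(i,\xi,q):\ r-\xi\,(g_y(q)-y_i)\ge0\}.$$
The functions $\xi\,(g(q)-y_i)$, with $g\in V_{\mathcal F}$ and $y\in\mathbb R^m$, form a space of dimension $v=2K+m\ge4$. Take a maximal family of sets $S_y$ whose pairwise symmetric differences have probability greater than $\epsilon=\rho/(4m^2)$. Since $e(v+1)\le2^v$, it has at most $(44m^2/\rho)^v$ members.

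Assign each $y\in Y$ to a member $S_{y^0}$ within $\epsilon$ of $S_y$. For every $i$,
$$|E_i(y^0)\setminus E_i(y)|\le2m\epsilon=\rho/(2m).$$
The points assigned to one member thus form a $(\rho/2)$-coherent set. By (6),
$$|Y|\le(44m^2/\rho)^{2K+m}\,(4\sqrt m\,r)^d\,(22m/\rho)^{2K},$$
which implies (4).

To prove (5), note that $E_i(y)$ has at most $4F$ boundary points, so it contains an arc of length at least $\rho/(2F)$. Divide $\mathbb T$ into $L=\lceil4F/\rho\rceil\le5F/\rho$ equal cells. Each $E_i(y)$ contains a whole cell. Recording one such cell for each $i$ splits $Y$ into at most $L^m$ sets, each of them $(1/L)$-coherent. Applying (6) gives (5). ∎

### C. Lower Bounds for Random Layouts

We can now prove the main result.

**Proposition 4.** Let $x_1,\dots,x_M$ be independent and uniform in $[0,1]^P$, and let $0<\delta<1$.

(a) For each fixed set $\mathcal F$ of $K$ frequencies, with probability at least $1-\delta$,
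$$\mathcal R_{\mathcal F}\ge\frac{c}{M^3}\Big(\frac{\delta}{r^{m-1}}\Big)^{1/(8K+2m)}.$$

(b) With probability at least $1-\delta$, all finite frequency sets $\mathcal F$ simultaneously satisfy
$$\mathcal R_{\mathcal F}\ge\frac{c}{M^3F}\Big(\frac{\delta}{r^{m-1}}\Big)^{1/(4K+2m)}.$$

*Proof.* Fix $\mathcal F$ and $\rho>0$, and suppose that some Fourier trajectory has $\rho_i\ge N\rho$ for all $i$. Then each target has an agent within distance $r$ for time at least $\rho$, which forces $\rho\le1$. Some agent plays this role for $m$ targets, and the first coordinates of those targets form a point of $Y$.

This event has probability at most $\binom Mm|Y|\le(eN)^m|Y|$. Outside it, Lemmas 1 and 2 give
$$\mathcal R_{\mathcal F}\ge c\,M^{-3/2}(N\rho)^{-1/2}.\tag{7}$$

For (a), take $\rho=176\,eNm^3(r^{m-1}/\delta)^{1/(4K+m)}$. By (4), the exceptional event has probability at most $\delta$. Substitute in (7) and use $N^2m^3\le4M^3$.

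For (b), take $\rho=110\,eNmF^2(r^{m-1}/\delta)^{1/(2K+m)}$. By (5), the exceptional event for $\mathcal F$ has probability at most $\delta(2F)^{-2K-2}$. At most $F^{K-1}$ sets have $K$ elements and maximum $F$, and
$$\sum_{K,F\ge1}F^{K-1}(2F)^{-2K-2}\le\sum_{K\ge1}4^{-K-1}\sum_{F\ge1}F^{-4}<1 .$$
A union bound, (7) and $N^2m\le2M^2$ finish the proof. ∎

Part (a) is the setting of [1], where the frequencies are not among the optimized parameters. If a fixed $\mathcal F$ achieves $\mathcal R_{\mathcal F}\le\Gamma$ on more than half of all layouts, then
$$K\ge\frac{(m-1)\log(1/r)}{8\log(CM^3\Gamma)}-\frac m4 .$$
Conversely, for $\Gamma>C$, Proposition 1 achieves the ratio $\Gamma$ on every isolated layout with
$$K=(m-1)\Big\lceil\frac{\log(1/r)}{4\log(\Gamma/C)}\Big\rceil .$$
A random layout is isolated with probability at least $1-2M^2r$. So when $\Gamma\ge CM$ and $r\le\Gamma^{-C}$, the smallest adequate number of fixed frequencies is $\Theta\big(m\log(1/r)/\log\Gamma\big)$.

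### D. Two Examples

*Few targets per agent.* Fix a layout in which any $m$ targets are affinely independent. Put $\rho=\min_i\rho_i/N$. As in the proof of Proposition 4, one agent spends time at least $\rho$ near each of $m$ targets. Project its curve orthogonally onto their affine hull and apply Proposition 3. With Lemmas 1 and 2, this gives
$$\mathcal R_{\mathcal F}\ge c'\,r^{-(m-1)/(4K)}$$
for every $\mathcal F$, where $c'>0$ does not depend on $\mathcal F$ or $r$. This matches Proposition 1.

The first planar layout in [1], with one agent and three targets, is of this kind. Under Assumption 1, the best ratio with four frequencies is $\Theta(r^{-1/8})$ as $r\to0$, and $\{1,2,4,5\}$ attains this order. By Proposition 2, the set $\{1,2,3,4\}$ is worse, with ratio at least of order $r^{-3/22}$.

*Regular polygons.* Let $N=1$, and let $M\ge3$ isolated targets be the vertices of a regular polygon, listed in order. In Proposition 1, the coefficient of frequency $f$ contains the factor $\sum_{l=0}^{M-1}y_le^{-2\pi\mathrm ifl/M}$. This vanishes unless $f\equiv0,\pm1\pmod M$, so only $2n$ elements of $\mathcal F_n$ are used. Thus $O(\log(1/r))$ frequencies achieve a constant ratio however large $M$ is. Proposition 4 therefore cannot be extended from most layouts to all of them.

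## VI. Conclusion and Future Work

For isolated random-walk targets, $m$ stops per agent come within a constant factor of the optimal cost. With short-range sensors, Fourier curves with prescribed frequencies need about $m\log(1/r)$ terms to do the same on most layouts, up to a factor $\log M$. With a fixed number of terms, their cost grows as a power of $1/r$. The constants have not been optimized, and the bounds give no numerical information at the radii simulated in [1].

Three gaps remain. First, for $K\gg m$, the exponent in Proposition 4(a) is half that of the construction. Second, the factor $\log M$ has been removed for consecutive harmonics but not for arbitrary frequencies. Third, when $m>P+1$, we do not know whether very large frequencies tailored to a typical layout can do substantially better, since Proposition 4(b) weakens as $F$ grows.

## References

[1] S. C. Pinto, S. B. Andersson, J. M. Hendrickx and C. G. Cassandras, "Multi-agent persistent monitoring of targets with uncertain states," arXiv:2004.09647, 2020.

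[2] S. C. Pinto, S. Welikala, S. B. Andersson, J. M. Hendrickx and C. G. Cassandras, "Minimax multi-agent persistent monitoring of a network system," arXiv:2201.06607, 2022.

[3] W. H. J. Fuchs, "On the degree of Chebyshev approximation on sets with several components," *Izv. Akad. Nauk Armyan. SSR*, vol. 13, 1978.

[4] A. Eremenko and P. Yuditskii, "Polynomials of the best uniform approximation to sgn(x) on two intervals," *J. Anal. Math.*, vol. 114, 2011.

[5] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

[6] O. Friedland and Y. Yomdin, "An observation on the Turán–Nazarov inequality," arXiv:1107.0039, 2011.

[7] O. Friedland, "A disk-growth Remez principle and a modular proof of the measurable Turán–Nazarov inequality," arXiv:2606.24823, 2026.

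[8] Y. Khazaeni and C. G. Cassandras, "Event-driven trajectory optimization for data harvesting in multi-agent systems," arXiv:1608.06336, 2016.

[9] Y.-W. Wang, M.-J. Zhao, W. Yang, N. Zhou and C. G. Cassandras, "Collision-free trajectory design for 2D persistent monitoring using second-order agents," arXiv:1911.04297, 2019.

[10] G. Nicolosi, T. Friesz and C. Griffin, "A multidimensional Fourier approximation of optimal control surfaces," arXiv:2306.16569, 2023.

[11] J. Le Ny, E. Feron and M. A. Dahleh, "Scheduling continuous-time Kalman filters," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] R. S. Wenocur and R. M. Dudley, "Some special Vapnik–Chervonenkis classes," *Discrete Math.*, vol. 33, 1981.

[13] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

## Appendix A: Proof of the Bound on Slow Motion (Lemma 3)

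The function $\|\dot s\|^2$ is a nonzero, nonnegative trigonometric polynomial of degree at most $2F$. By the Fejér–Riesz theorem, $\|\dot s(q)\|$ is a positive constant times a product of at most $2F$ factors $|e^{2\pi\mathrm iq}-\zeta|$ with $|\zeta|\le1$.

For $|\zeta|<1$, the logarithm of such a factor is the average of $\log|e^{2\pi\mathrm iq}-e^{2\pi\mathrm i\xi}|$ over $\xi$ against the Poisson kernel at $\zeta$. For $|\zeta|=1$, the same holds with a point mass. Let $\mu$ be the sum of these probability measures. Then
$$\log\|\dot s(q)\|=\text{const}+\int_{\mathbb T}k_\xi(q)\,d\mu(\xi),\qquad k_\xi(q)=\log|\sin\pi(q-\xi)| .$$

Write $I=(q_0,q_1)$. Since $b>0$, the measure $\mu$ has no atom at either end. For $q=(1-t)q_0+tq_1\in I$,
$$\log\frac{\|\dot s(q)\|}b=\int_{\mathbb T}\big[k_\xi(q)-(1-t)k_\xi(q_0)-t\,k_\xi(q_1)\big]d\mu(\xi).$$
If $\xi\notin\bar I$, then $k_\xi$ is concave on $\bar I$, and the bracket is nonnegative. If $\xi\in I$, the bracket is at least $\log(2\operatorname{dist}(q,\xi))-\log(\pi|I|)$, with distance measured on $\mathbb T$.

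Let $E$ be the set in the lemma, and assume $|E|>0$. Among sets of measure $|E|$, the mean of $\log(2\operatorname{dist}(q,\xi))$ is smallest on an arc centered at $\xi$, where it equals $\log|E|-1$. Averaging over $E$ therefore gives
$$a\log\kappa>\mu(I)\log\frac{|E|}{\pi e|I|}\ge a\log\frac{|E|}{\pi e|I|},$$
where the last step uses that the logarithm is negative. Hence $a>0$ and $|E|<\pi e|I|\kappa$. ∎

## Appendix B: Proof of the Logarithmic Derivative Estimate (Lemma 4)

Replacing $q$ by $-q$ if necessary, assume $\lambda=-n<0$. With $z=e^{2\pi\mathrm iq}$, write $g=z^{-n}p(z)$, where $p$ is a polynomial of degree at most $2n$. Then
$$1-\frac{\dot g}{2\pi\mathrm i\lambda g}=\frac{zp'(z)}{n\,p(z)} .$$
Sum over the zeros $\zeta$ of $p$, with multiplicity, to define
$$h_1(z)=\sum_{|\zeta|<1}\frac1{1-\bar\zeta z},\qquad h_2(z)=\sum_{|\zeta|\ge1}\frac1{1-z/\zeta}.$$
Let $n_k=h_k(0)$ be the number of terms in $h_k$, so that $n_1+n_2\le2n$.

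In the closed unit disk, away from poles on its boundary, $\operatorname{Re}h_k\ge n_k/2$. In particular, $|n_2-h_2|\le|h_2|$. On the unit circle, $zp'/p=\overline{h_1}+n_2-h_2$, and so $|zp'/p|\le2\max_k|h_k|$.

Put $\epsilon=2\tau/n$. Since $|1+\epsilon h_k|\ge\max\{1,\epsilon|h_k|\}$, the integrand in the lemma is at most
$$\log|1+\epsilon h_1|+\log|1+\epsilon h_2| .$$
Each $1+\epsilon h_k$ is a rational function with no zeros or poles in the open disk. By Jensen's formula, the mean of $\log|1+\epsilon h_k|$ on the circle is $\log(1+\epsilon n_k)$. The integral is therefore at most $\epsilon(n_1+n_2)\le4\tau$. ∎
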